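# Averaging private assessments amplifies rare errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agreement about who is good is usually thought to help indirect reciprocity. We ask whether it still helps when agreement is reached by averaging and assessment errors keep occurring. We consider the continuous versions of the norms L1, L3, L4, and L7, with opinions averaged by a doubly stochastic matrix after each synchronous round. Everyone is initially good, interactions are observed with a fixed probability $0<q<1$, and assessments are inverted with a small probability $\zeta$. Taking the large-population limit before the long-time limit, we prove a dichotomy. If the matrix is asymptotically a permutation, as in the absence of communication, the loss of cooperation is of order $\zeta$. If it mixes a nonvanishing share of opinions, the loss is of order $\zeta^{1/2}$ for L1 and L3, of order $\zeta^{1/3}$ for L4, and of order one for L7, whatever the network. In the latter case, an unconditional cooperator outperforms the residents at any fixed benefit-to-cost ratio above one, once errors are rare enough. The loss remains linear if the same matrix is used for copying opinions instead of averaging them.

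## I. Introduction

When two acquaintances disagree about a third person, one may adopt the other's verdict, or the two may meet halfway. Either habit produces a shared opinion, so it is tempting to regard the difference as a detail.

The value of shared opinions is well established in indirect reciprocity. The leading eight were found by assuming public reputation [1], and their performance deteriorates when assessment is private and noisy [2]. Kawakatsu, Kessinger, and Plotkin showed that gossip by copying can restore cooperation [3]. Murase and Hilbe traced stability to the correlation between opinions, and showed that independent opinions cannot make cooperation evolutionarily stable [4]. Gossip by DeGroot averaging [5] has also been reported to help learning agents cooperate [6].

Mun, Le, and Baek [7] combined averaging by a doubly stochastic matrix with the continuous model of indirect reciprocity [8]. For their averaging matrices, disagreement after a single perturbation decays faster, and L1, L3, L4, and L7 keep cooperation asymptotically or neutrally stable. It is natural to ask next whether a society that averages is better off than a silent one when errors never stop.

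Two earlier results come closest to this question, both without communication. Fujimoto and Ohtsuki studied binary opinions under full observation, analytically for L3, where the loss is linear in the error probability, and numerically for the other three norms [9,10]. Lee, Murase, and Baek added a constant source to a one-variable approximation of continuous L3 and predicted a square-root loss [11]. We will show, for the stochastic process itself, that the averaging matrix decides which law holds. Moreover, averaging separates the four norms into three classes.

The next section defines the process and its large-population limit. Section III determines the loss of cooperation and then considers an unconditional cooperator. Section IV interprets the results and lists their limitations.

## II. Model

### A. Reputation formation

In a population of size $N$, let $m_{ki}\in[0,1]$ be $k$'s opinion of $i$. As in Ref. [7], communication replaces $m_{ki}$ by $\sum_l w_{kl}m_{li}$, where $W=\{w_{kl}\}$ is doubly stochastic. We assume neither symmetry nor connectivity. Given one matrix for each $N$, define

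$$\gamma_l\equiv1-\sum_k w_{kl}^2,\qquad \gamma\equiv\lim_{N\to\infty}\frac1N\sum_l\gamma_l, \tag{1}$$

passing to a subsequence if necessary. The average in Eq. (1) is the probability that two sources, drawn according to a random individual's weights, are different. At finite $N$ it vanishes exactly for permutation matrices. The family $W'(\theta)$ of Ref. [7], with entries $\theta\delta_{kl}+(1-\theta)/N$, has $\gamma=1-\theta^2$.

Products of vectors and inequalities between them are entrywise, and a scalar also denotes a constant vector. We write $\bar A=N^{-1}\sum_kA_k$ and, for a random vector, $\|A\|^2=\mathbb E\,\overline{A^2}$. If the entries of $U$ are independent given some information $\mathcal F$, then

$$\|WU\|^2\le\|U\|^2-\frac1N\sum_l\gamma_l\,\mathbb E\,\mathrm{Var}(U_l\mid\mathcal F). \tag{2}$$

Indeed, $W$ does not increase the Euclidean norm of the conditional mean, and it multiplies the contribution of the $l$th variance by $1-\gamma_l$.

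### B. Normative dynamics

Initially, $m_{ki}=1$ for all $k$ and $i$. In each round, every individual $i$ chooses a recipient $j\ne i$ uniformly and donates at level $\beta(m_{ii},m_{ij})$. Every $k$ observes this with probability $q\in(0,1)$, in which case $m_{ki}$ is replaced by $\alpha(m_{ki},\beta,m_{kj})$. With probability $\zeta\in(0,1/2)$, the observer records $1-\alpha$ instead. All these choices are independent, all updates are simultaneous, and $W$ acts at the end of the round. For $\zeta=0$ and $W=I$, the conditional mean of a round is the deterministic dynamics of Refs. [7,8].

It is convenient to work with the deficits $X_k=1-m_{ki}$ of the donor and $Z_k=1-m_{kj}$ of the recipient. We call these vectors *columns*. Let $O_k$ and $\xi_k$ be the indicators of observation and error. The donor's next column is

$$X'=WU,\qquad U=(1-O)X+O\,[G+\xi(1-2G)],\qquad G=d\,(1-Z)+\omega XZ, \tag{3}$$

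where $G=1-\alpha$, and $d=1-\beta$ is the withheld donation (Table I).

**Table I.** The four norms [7] and their coefficients in Eq. (3).

| Norm | $\alpha(x,y,z)$ | $\beta(x,y)$ | $d$ | $\omega$ |
|---|---|---|---|---|
| L1 | $x+y-xy-xz+xyz$ | $1-x+xy$ | $(1-X_i)Z_i$ | $d$ |
| L3 (Simple Standing) | $1-z+yz$ | $y$ | $Z_i$ | $0$ |
| L4 | $1-y-z+xy+2yz-xyz$ | $y$ | $Z_i$ | $1-d$ |
| L7 (Staying) | $x-xz+yz$ | $y$ | $Z_i$ | $1$ |

### C. Large populations

We use the standard tree argument for propagation of chaos [12]. A column at time $t$ depends on a binary tree of earlier interactions. If the recipients' labels are drawn uniformly from all $N$ individuals, the probability of drawing a label already present is at most $4^t/N$. Otherwise, different branches use independent randomness. At fixed $t$, we may therefore study Eq. (3) with $i$ uniform, $X$ the column labeled $i$, and $Z$ a copy of $X$ independent of $(i,X)$. This subsection also applies if errors are switched off from some round onward.

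Although individuals may occupy different positions in the network, there are constants $K_t$, independent of $N$ and $W$, such that

$$\mathbb E\big[u\cdot(X-\bar X)\big]^2\le K_t\sum_ku_k^2\quad\text{for all }u\in\mathbb R^N. \tag{4}$$

To prove this by induction from $K_0=0$, it suffices to take a unit vector $u$ with zero sum. Then $u'=W^\intercal u$ has zero sum and at most unit length, and $u\cdot X'=u'\cdot U$. Given $(i,X,Z)$, this has variance at most one and mean $(1-q)u'\cdot X+q(1-2\zeta)u'\cdot G$. Furthermore,

$$u'\cdot G=-d\,u'\cdot Z+\omega\,(u'X)\cdot(Z-\bar Z)+\omega\bar Z\,u'\cdot X.$$

Each term has second moment at most $K_t$, the middle one by independence. We can thus take $\sqrt{K_{t+1}}=3\sqrt{K_t}+1$.

For any function $f$ of $Z$ with $|f|\le1$, apply Eq. (4) to $Z$ with $u_k=\mathbb E[(Z_k-\bar Z)f]$ and use the Cauchy–Schwarz inequality. Apply it also with $u=X/N$, conditionally on $X$. The results are

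$$\sum_k\big(\mathbb E[Z_kf]-\mathbb E[\bar Zf]\big)^2\le K_t,\qquad \mathbb E\big(\overline{XZ}-\bar X\bar Z\big)^2\le K_t/N. \tag{5}$$

From now on, we let $N\to\infty$ at fixed $\zeta$, along any subsequence on which the countably many quantities used below converge. Terms that vanish in this limit are omitted. Define

$$\mu_t=\mathbb E\bar X,\qquad v_t=\mathrm{Var}\,\bar X,\qquad V_t=\|X-\mu_t\|^2\ge v_t.$$

The *loss* $\mathcal L$ denotes any limit point of $t^{-1}\sum_{r<t}\mu_r$ as $t\to\infty$.

For L1 we also need to control the self-image $X_i$. Since $G\le Z_i$, the quantities $\rho_t=\max_k\mathbb EX_k$ and $a_t=\max_{i,k}\mathbb E[X_k\mid i]$ obey

$$\rho_{t+1}\le(1-q)\rho_t+q(\zeta+\mu_t),\qquad a_{t+1}\le(1-q)a_t+q(\zeta+\rho_t).$$

Hence

$$a_t\le2\zeta+\max_{r\le t}\mu_r\qquad\text{(L1)}. \tag{6}$$

The mean withheld donation $\mathbb Ed$ lies between $(1-a_t)\mu_t$ and $\mu_t$ for L1, and equals $\mu_t$ for the other norms. Thus $\mathcal L$ measures lost cooperation as well as lost reputation.

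## III. Results

We will prove the following dichotomy for the process and the order of limits specified above.

**Theorem.** *Fix $0<q<1$.*

*(i) If $\gamma=0$ and $\zeta\le q^4/100$, each of the four norms satisfies*

$$\zeta\le\mathcal L\le8\zeta/q^2. \tag{7}$$

*(ii) If $\gamma>0$, then as $\zeta\to0$,*

$$\mathcal L=[1+o(1)]\times\begin{cases}(\sigma\zeta/2)^{1/2}&\text{for L1}\\(\sigma\zeta)^{1/2}&\text{for L3}\\(\sigma\zeta)^{1/3}&\text{for L4,}\end{cases}\qquad\qquad \ell_0\le\mathcal L\le\tfrac12\quad\text{for L7}. \tag{8}$$

*The number $\sigma\in[\sigma_0,1]$, defined in Eq. (15), may depend on the matrices, $q$, and $\zeta$, but not on the norm. The constants $\sigma_0,\ell_0>0$, the required smallness of $\zeta$, and the bound on the $o(1)$ term depend only on $q$ and $\gamma$.*

### A. Error recovery

Because $W$ preserves column means, Eq. (3) gives

$$\mu_{t+1}-\mu_t=q\big[\zeta(1-2\mu_t)-(1-2\zeta)\Delta_t\big],\qquad\Delta\equiv\mu-\mathbb E\bar G. \tag{9}$$

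By Eq. (5), we may replace $\bar G$ by $d(1-\bar Z)+\omega\bar X\bar Z$. After conditioning on $i$, we may also replace $Z_i$ by $\bar Z$ in its expectation. Writing $s=\mathbb EX_i$, we obtain

$$\Delta=\begin{cases}s\mu+(\mu^2+v)\,\mathbb E[(1-X_i)(1-\bar X)]&\text{for L1}\\ \mu^2+v&\text{for L3}\\ \mu^3+(1+\mu)v&\text{for L4}\\ v&\text{for L7.}\end{cases} \tag{10}$$

For binary L3, the stationary form of this relation is the moment equation of Ref. [4]. In every case,

$$\Delta\ge h(\mu)+(1-\mu)v, \tag{11}$$

where $h=(1-\mu)\mu^2$, $\mu^2$, $\mu^3$, and $0$, respectively. For L1, this follows from $\mathbb E[(1-X_i)(1-\bar X)]\ge1-s-\mu$ and $\mu^2+v\le\mu$. The variance of reputations is therefore a restoring force.

#### 1. Uniform weights

Let $w_{kl}=1/N$. Every column is then constant, and $X'=\bar U$ has conditional variance at most $1/N$. By induction, $v_t=0$. Hence $\Delta=h(\mu)$ for L3, L4, and L7, while $\Delta=\mu^2+\mu^2(1-\mu)^2$ for L1.

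These functions have slopes between zero and one on $[0,1/2]$. The map defined by Eq. (9) is thus increasing there, and $\mu_t$ rises to its unique fixed point. In particular,

$$\mathcal L=\frac{\sqrt\zeta}{\sqrt\zeta+\sqrt{1-\zeta}}\quad\text{for L3},\qquad\mathcal L=\frac12\quad\text{for L7}.$$

The first value is also the one obtained for statistically independent binary opinions [4,13], although here everyone agrees.

For arbitrary $W$, Eq. (11) bounds $\mu_t$ by the orbit with $\Delta=h(\mu)$, whose map is again increasing on $[0,1/2]$. Consequently, *uniform weights give the largest $\mu_t$ among all doubly stochastic matrices for L3, L4, and L7.* The fixed point $\mu^*$ of this map has $h(\mu^*)\le\zeta$. This follows from Eq. (9) if $\mu^*\ge\zeta$, and from $h(\mu)\le\mu$ otherwise. For every $W$ and $t$, we thus have

$$\mu_t^2\le2\zeta\ \text{(L1)},\qquad\mu_t^2\le\zeta\ \text{(L3)},\qquad\mu_t^3\le\zeta\ \text{(L4)},\qquad\mu_t\le\tfrac12\ \text{(L7)}. \tag{12}$$

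These bounds persist if errors are switched off, since $\mu_t$ then cannot increase.

#### 2. Vanishing averaging

Let $\gamma=0$. We first check that opinions are binary in the limit, which is immediate when $W=I$. Put $\phi(x)=x(1-x)$ and

$$\Phi_t=\max_\Pi\frac1N\sum_{i,k}\Pi_{ik}\,\mathbb E[\phi(X_k)\mid i],$$

where $\Pi$ ranges over doubly stochastic matrices.

The quantity $G_k$ is the multilinear extension of a Boolean function of $(X_k,X_i,Z_k,Z_i)$. Two independent random evaluations of that function can differ only if some input differs. Hence $\phi(G_k)$ is at most the sum of the four values of $\phi$. We also have $\phi(U_k)\le\phi(X_k)+\phi(G_k)$ and

$$\phi\big((WU)_k\big)\le\sum_lw_{kl}\phi(U_l)+1-\sum_lw_{kl}^2.$$

Since $\Pi W$ is doubly stochastic, $\Phi_{t+1}\le5\Phi_t+\gamma$. Thus $\Phi_t=0$ for every $t$.

Now let $\zeta\le q^4/100$. Suppose that $\mu_r\le8\zeta/q^2$ for $r\le t+1$, as is true for $t=0$. Then $\mu_r\le0.08$, and $a_r\le0.1$ for L1. Write $B_t=\mu_t^2+v_t$. The conditional mean of $\bar X'$ is at least $q(1-2\zeta)d(1-\bar Z)$, and we may replace $Z_i^2$ by $Z_i$. Therefore

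$$B_{t+1}\ge q^2(1-2\zeta)^2\,\mathbb E[d^2(1-\bar Z)^2]\ge\frac{q^2}2\mathbb E[\bar Z(1-\bar Z)^2]\ge\frac{q^2}2(\mu_t-2B_t),$$

so $B_t+B_{t+1}\ge q^2\mu_t/2$. Equation (11) gives $(1-2\zeta)\Delta\ge3v/4$. Applying Eq. (9) twice, we find

$$\mu_{t+2}\le\Big(1-\frac{3q^3}8\Big)\mu_t+2q\zeta+\frac{3q}4(\mu_t^2+\mu_{t+1}^2)\le\frac{8\zeta}{q^2}-q\zeta+\frac{96\zeta^2}{q^3}\le\frac{8\zeta}{q^2}.$$

This closes the induction. The lower bound in Eq. (7) follows from $\mu_{t+1}\ge(1-q)\mu_t+q\zeta$, which proves part (i).

The same proof covers gossip by copying, in which $k$ adopts $l$'s opinion of $i$ with probability $w_{kl}$, independently for each $k$ and $i$. Opinions remain binary, conditional means are unchanged, and the proof of Eq. (4) acquires one more variance term of size at most one. Hence *Eq. (7) holds under copying for every doubly stochastic $W$.*

#### 3. Nonuniform weights

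Let $\gamma>0$ and $\lambda\equiv1-q(1-q)\gamma<1$. Below, $C$ denotes constants depending only on $q$ and $\gamma$. Our aim is to show that $v$ falls short of $\zeta$ by a fixed fraction, so that the variance alone cannot balance Eq. (9).

*Errors made in a single interaction.* Among otherwise zero columns, these errors create the column $S=W(O\xi)$. For all four norms, $G=0$ if $Z=0$, and $G=Z_i(1-Z)$ if $X=0$. Without further errors, a column $Y$ is therefore passed on through

$$\mathsf DY=W[(1-O)Y]\qquad\text{or}\qquad\mathsf RY=W[O\,Y_i(1-Y)],$$

according to whether it belongs to the donor or the recipient. Each application uses a fresh $O$, and each $\mathsf R$ uses a fresh uniform $i$. Direct calculation and Eq. (2) give

$$\mathbb E\overline{\mathsf DY}+\mathbb E\overline{\mathsf RY}=\mathbb E\bar Y-q\,\mathbb E(\bar Y)^2,\qquad\|\mathsf DY\|^2+\|\mathsf RY\|^2\le\lambda\|Y\|^2. \tag{13}$$

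For the inequality, the two terms are at most $(1-q)\|Y\|^2$ and $q[1-(1-q)\gamma]\|Y\|^2$.

For a finite, possibly empty word $p$ in $\mathsf D$ and $\mathsf R$, let $Y^p$ result from applying its letters in succession. By Eq. (13), the deficit that survives forever is

$$M(Y)\equiv\lim_{n\to\infty}\sum_{|p|=n}\mathbb E\overline{Y^p}=\mathbb E\bar Y-q\sum_p\mathbb E\big(\overline{Y^p}\big)^2\ge\mathbb E\bar Y-\frac{\|Y\|^2}{(1-q)\gamma}. \tag{14}$$

It is nonnegative and satisfies $M(Y)=M(\mathsf DY)+M(\mathsf RY)$. Both maps fix zero, so replacing $Y$ by zero on an event cannot increase $M$. Since $\mathbb E\bar S=q\zeta$, we define the surviving fraction by

$$\sigma\equiv\frac{M(S)}{q\zeta},\qquad\text{so that}\qquad\sum_p\mathbb E\big(\overline{S^p}\big)^2=(1-\sigma)\zeta. \tag{15}$$

*A positive fraction survives.* Let $Y^{(n)}=\mathsf R^nS$, and let $y_n$ be the entry of $Y^{(n)}$ held by the next donor. Then

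$$Y^{(n+1)}=y_nA,\qquad A=W[O(1-Y^{(n)})].$$

We have $Y^{(n)}\le WO'$, where $O'$ is the observation vector that produced $Y^{(n)}$. By the law of large numbers, $\overline{Y^{(n)}}\le q$ and $N^{-1}\sum_l\gamma_lY^{(n)}_l\le q\gamma$ in the limit. Conditionally on $Y^{(n)}$ and $y_n$, Eq. (2) now yields

$$\mathbb E\,\overline{A(1-A)}\ge\frac qN\sum_l(1-Y^{(n)}_l)\big[Y^{(n)}_l+(1-q)\gamma_l(1-Y^{(n)}_l)\big]\ge q(1-q)^2\gamma\equiv2\chi,$$

because the bracket is at least $(1-q)\gamma_l$.

For $x\in[0,1]$, we have $x\,\mathbf 1_{\{x\le1-\chi\}}\ge x(1-x)-\chi$. Since $y_{n+1}$ is $y_n$ times a uniformly chosen entry of $A$, induction gives

$$\mathbb E\big[y_n\mathbf 1_{\{y_n\le(1-\chi)^n\}}\big]\ge\chi^nq\zeta.$$

Fix $n$ with $(1-\chi)^n\le(1-q)\gamma/2$, and let $Y=Y^{(n+1)}\mathbf 1_{\{y_n\le(1-\chi)^n\}}$. Then $\mathbb E\bar Y\ge q(1-q)\chi^nq\zeta$ and $\|Y\|^2\le(1-\chi)^n\,\mathbb E\bar Y$. Equation (14) gives $M(S)\ge M(Y)\ge\mathbb E\bar Y/2$, whence

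$$\sigma\ge\sigma_0\equiv\tfrac12q(1-q)\chi^n>0. \tag{16}$$

*Old fluctuations decay.* We return to the full process. Let $\delta$ be small, and suppose that $\zeta,\mu\le\delta$, together with $a\le\delta$ for L1. Write $G-\mu=P+Q$ with $P=(Z_i-\mu)(1-Z)$. Table I gives

$$\begin{aligned}
|Q|&\le\mu Z+Z_i(X_i+X)&&\text{for L1},\\
Q&=-\mu Z&&\text{for L3},\\
Q&=(1-Z_i)(X-\mu)Z-\mu Z_iZ&&\text{for L4},\\
Q&=(X-\mu)Z&&\text{for L7}.
\end{aligned}$$

Independence and Eq. (5) imply $\|(X-\mu)Z\|^2\le\mu V$. We also have $\|Z\|^2=V+\mu^2$, $\|Z_iZ\|\le\mu^2+2\sqrt V$, and, for L1, $\|Z_i(X_i+X)\|^2\le4a\|Z\|^2$. Together with Eq. (12), these give $\|Q\|^2\le C\delta(V+\zeta)$ in all four cases.

Next, $\mathbb EP_k^2\le V$ for every $k$. Given $i$, the variables $P_k$ and $X_k$ are independent. By Eq. (5), $\mathbb E[P_k\mid i]$ may be replaced by $-\mathbb E[(Z_i-\mu)Z_k\mid i]$, whose mean square over $i$ and $k$ is at most $V\mu$. Hence

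$$\frac1N\sum_k\big|\mathbb E[P_k(X_k-\mu)]\big|\le\sqrt\delta\,V.$$

In a round without errors, Eq. (2) applied to $U-\mu$ gives

$$V_{t+1}\le\|X'-\mu\|^2\le(1-q)V+\frac qN\sum_k\mathbb E\big[(G_k-\mu)^2-(1-q)\gamma_k(G_k-X_k)^2\big].$$

Replacing $G-\mu$ by $P$ changes the right-hand side by at most $C\sqrt\delta(V+\zeta)$. We then use $[P_k-(X_k-\mu)]^2\ge P_k^2-2P_k(X_k-\mu)$. Errors alter the entries of $X'$ by at most $\zeta$ on average, so they add at most $2\zeta$. Thus

$$V_{t+1}\le\lambda V_t+C\sqrt\delta\,(V_t+\zeta)+2\zeta, \tag{17}$$

and the last term is absent when errors are switched off.

Take $\delta$ so small that $\lambda+C\sqrt\delta\le\lambda'\equiv(1+\lambda)/2$. After $C\log(1/\zeta)$ consecutive rounds under these assumptions, we have $V\le C\zeta$. If $T$ further rounds are played without errors, the variance falls to

$$\hat V\le C\big(\lambda'^{\,T}+\sqrt\delta\big)\zeta. \tag{18}$$

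*Recent errors add up.* Unroll the last $T$ rounds into a tree, assuming the same smallness conditions during these rounds. Each interaction is named by the word $p$, with $|p|<T$, that describes its path to the root. Let $\hat X$ be the root column when all errors in these rounds are suppressed. If instead the leaves are set to zero and only the errors of interaction $p$ are kept, the root column is a copy of $S^p$. We claim that

$$\|E\|^2\le C_T\,\delta\zeta,\qquad E\equiv X-\hat X-\sum_{|p|<T}S^p, \tag{19}$$

where $C_T$ depends only on $T$.

Define the same decomposition at every node. At a node with donor $i$, let the *size* of a vector $A$ be $\mathbb E\overline{|A|}$ for L3, L4, and L7, and $\max_{i,k}\mathbb E[\,|A_k|\mid i\,]$ for L1. Size does not increase when we apply $W$ or replace a recipient's vector by its $i$th entry. For L1, the same holds for the donor's $i$th entry. The true and the error-free columns have size at most $\delta$.

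Condition on all labels, observations, and leaves, and on all errors outside interaction $p$. Since $\mathsf DY\le WY$ and $\mathsf RY\le Y_i$, every entry produced by the source $p$ has conditional mean at most $\zeta$. A product of entries from two different summands of the decomposition therefore has size at most $\delta\zeta$.

At a given node, the input $(X,Z)$ is the sum of the error-free pair, one pair for each source below the node, and a pair of remainders. The function $G_k$ is a polynomial in $(X_k,X_i,Z_k,Z_i)$ without constant term, and all its arguments stay in $[0,2^T]$. Dropping the remainders thus costs at most $C_T$ times their sizes. What is left differs from the sum of the values of $G_k$ on the separate summands by at most $C_T$ monomials, each involving two different summands. Finally, the term $O\xi$ in Eq. (3) creates the new source, and $2O\xi G$ has size at most $4\delta\zeta$ because $G\le Z_i+X$.

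The size of $E$ at a node is therefore at most $C_T$ times the sum of $\delta\zeta$ and its sizes at the two children. It vanishes at the leaves, and $|E_k|\le2^T$. This proves Eq. (19).

The same conditioning shows that $\mathbb E[\overline{S^p}\,\overline{S^{p'}}]\le\zeta^2$ for $p\ne p'$. By Eqs. (13) and (15),

$$\mathrm{Var}\sum_{|p|<T}\overline{S^p}=(1-\sigma)\zeta+O(\lambda^T\zeta+4^T\zeta^2).$$

The standard deviation of this sum differs from $\sqrt{v_t}$ by at most $\sqrt{\hat V}+\|E\|$. Given $\eta>0$, we use Eqs. (18) and (19), choosing first $T$ large, then $\delta$ small, and then $\zeta$ small. The conclusion is

$$|v_t-(1-\sigma)\zeta|\le\eta\zeta \tag{20}$$

whenever $\mu\le\delta$ throughout the preceding $C\log(1/\zeta)$ rounds. The condition $a\le\delta$ for L1 is automatic by Eqs. (6) and (12).

*The loss under L1, L3, and L4.* For small $\zeta$, Eq. (12) ensures $\mu\le\delta$ at all times. Hence $V_t\le C\zeta$ always, and Eq. (20) holds for all large $t$.

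For L1, we must still show that $s$ is close to $\mu$. Let $e_t=N^{-1}\sum_i\max_k|\mathbb E[X_k\mid i]-\mu_t|$. Since $|G_k-Z_i|\le Z_i(X_i+Z_k)$, the Cauchy–Schwarz inequality gives

$$\frac1N\sum_i\max_k\mathbb E\big[\,|G_k-Z_i|\mid i\,\big]\le a^2+\sqrt a\,\|Z\|=O(\zeta^{3/4}).$$

Equation (5) and $\mu_{t+1}-\mu_t=O(\zeta)$ then give $e_{t+1}\le(1-q)e_t+O(\zeta^{3/4})$. Thus $|s-\mu|=O(\zeta^{3/4})$, and $\Delta=2\mu^2+v+o(\zeta)$.

Uniformly for large $t$, Eq. (9) now reads

$$\mu_{t+1}-\mu_t=q\,[\sigma\zeta-H(\mu_t)+o(\zeta)],$$

with $H=2\mu^2$, $\mu^2$, and $\mu^3$ for L1, L3, and L4. The drift points toward the root of $H(\mu)=\sigma\zeta$. The steps are $O(\zeta)$, which is much smaller than that root by Eq. (16). Hence $\mu_t$ eventually stays within a factor $1+o(1)$ of the root, as claimed in Eq. (8).

*The loss under L7.* Take $\eta=\sigma_0/8$ and a corresponding $\delta\le\sigma_0/8$, and let $n=\lfloor\delta/(8\zeta)\rfloor$. Since $\mu$ rises by at most $\zeta$ per round, any time with $\mu\le\delta/2$ is followed by $4n$ rounds with $\mu\le\delta$. For small $\zeta$, Eq. (20) applies after the first $n$ of them, and $\mu$ then rises by at least $q\sigma_0\zeta/2$ per round. Thus $\mu\ge q\sigma_0\delta/20$ during the last $2n$ rounds.

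In any interval of $8n$ rounds, either such a time occurs in the first half, or $\mu>\delta/2$ throughout that half. It follows that $\mathcal L\ge\ell_0\equiv q\sigma_0\delta/80$. Together with Eq. (12), this completes the proof of the theorem. ∎

The bound in Eq. (16) is crude because it covers every network. For $W'(\theta)$ with fixed $\theta<1$, it can be improved to

$$\sigma\ge\frac{1-\theta}{1-\theta+q\theta}-o(1). \tag{21}$$

To see this, let $I_k$ indicate that $k$ observed the source interaction, erred, and missed the next $n$ interactions. Then $\mathbb EI_k=\mathbb E\overline{\mathsf D^nS}=q\zeta(1-q)^n$. By induction, $(\mathsf D^nS)_k-\theta^{n+1}I_k$ lies between $0$ and $\bar S$, and $\bar S\to q\zeta$. Apply $\mathsf R$, and keep the result only if its donor has $I_i=0$. The resulting column has entries $O(\zeta)$ and mean $q^2\zeta(1-q)^n(1-\theta^{n+1})+O(\zeta^2)$. By Eq. (14), all but $O(\zeta^2)$ of this survives. Summing over $n\le n_0$, letting $\zeta\to0$, and then letting $n_0\to\infty$ gives Eq. (21).

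### B. Invasion analysis

Let a full donation cost $c$ and confer a benefit $b>c>0$. Introduce one mutant who assesses and communicates like everyone else but has $\beta\equiv1$. It appears in a typical resident's tree with vanishing probability, so $\mu_t$ is unchanged.

The mutant's column has $d=0$. By Eq. (5), its mean deficit obeys

$$\nu_{t+1}=(1-q)\nu_t+q\,[\zeta+(1-2\zeta)\,\omega\,\nu_t\mu_t],\qquad\omega\in\{0,1\}.$$

As $\mu_t\le1/2$, we have $\nu_t\le2\zeta$ and $\liminf\nu_t\ge\zeta$. Residents withhold from the mutant an average amount $d_{\rm mut}$, which lies between $(1-a_t)\nu_t$ and $\nu_t$ for L1 and equals $\nu_t$ otherwise. The mutant's payoff advantage per round is

$$\pi_{\rm mut}-\pi_{\rm res}=(b-c)\,\mathbb Ed-b\,d_{\rm mut}. \tag{22}$$

#### 1. Without opinion averaging

Under the assumptions of Eq. (7), the long-run average of Eq. (22) is at most $[8(b-c)/q^2-0.9b]\zeta$. All four norms therefore resist the unconditional cooperator whenever $1-c/b\le q^2/10$. This range does not shrink as $\zeta\to0$. Such ranges were found for full observation in Refs. [9,10].

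#### 2. With opinion averaging

If $\gamma>0$, the long-run advantage is at least $(b-c)[1-o(1)]\mathcal L-2b\zeta$. Equation (8) gives $\mathcal L/\zeta\to\infty$. For every fixed $b>c$ and all sufficiently small $\zeta>0$, the unconditional cooperator therefore earns strictly more than the residents under each of the four norms.

## IV. Discussion and Summary

We have shown that, in a large population with partial observation, any nonvanishing amount of doubly stochastic averaging changes the order of the loss caused by rare errors. The effect is strongest for Staying, whose loss no longer vanishes with the error probability. Copying along the same network keeps the loss linear.

The mechanism is visible in Eq. (13), where a deficit is removed at a rate proportional to its square. An undiluted error provokes an outright defection. Many people see it, many of them excuse the punishment that follows, and the chain ends. Averaging conserves the deficit but divides it into slight reservations. These provoke slight reductions in donations, of which almost nothing is excused. A fraction $\sigma$ of each error thus accumulates until the weak nonlinearity of the norm removes it. This is compatible with the faster decay of disagreement found in Ref. [7], because the restoring force $v$ is quadratic and does not appear in a linear analysis.

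Our results have several restrictions. They concern synchronous rounds, errors that invert an assessment, and an initially good population. The limit $N\to\infty$ is taken first, and we make no claim about $\zeta\to0$ at fixed $N$. The general proof for $\gamma>0$ needs $q<1$, and for L7 it determines the order of the loss but not its value, except for uniform weights. Finally, donors here respond linearly to graded opinions. Graded scores combined with a threshold are known to make indirect reciprocity more robust [14], and it remains open how sharp a response is needed to restore a linear loss under averaging.
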